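# Sharp grid sizes for parameter posteriors of discretized log Gaussian Cox processes on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fine a grid is needed for posterior inference on the mean and variance of a log Gaussian Cox process with many points. The window is the unit square with periodic boundary, and the intensity is proportional to $n\to\infty$. The field is Matérn with known range and known smoothness $\nu\in[1/2,1]$, and the prior has compact support. For the usual midpoint discretization with $M$ square cells, we give an explicit asymptotic formula for the total variation distance between the approximate and exact parameter posteriors. The distance tends to zero if and only if $M/n^{3/(2\nu+2)}\to\infty$. For the exponential covariance this means that the mean number of points per cell must tend to zero. If cell averages of the field replace midpoint values, then $n^{1/(\nu+1)+\eta}$ cells suffice for any $\eta>0$. No method based on the counts in $o(n^{1/(\nu+1)})$ square cells recovers the posterior.

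*Keywords:* Bayesian inference, change of support, discretization, fixed-domain asymptotics, log Gaussian Cox process, total variation.

## 1 Introduction

A log Gaussian Cox process (LGCP) is a Poisson process whose log intensity is an unobserved Gaussian field (Møller, Syversveen and Waagepetersen, 1998). Its posterior is commonly computed after replacing the field by its values at the midpoints of a grid. Waagepetersen (2004) proved that, for a fixed point pattern, the resulting posterior expectations converge as the grid is refined. In an example with exponential covariance he also found that the parameter posterior kept moving until the cells greatly outnumbered the points, and he advised comparing several grids. This leaves open how many cells a pattern of a given size requires.

Rates of convergence for a fixed pattern, with constants depending on the data, were obtained by Simpson et al. (2016) and, on metric graphs, by Bolin, Saduakhas and Simas (2025). For regression and classification, Sanz-Alonso and Yang (2021) give mesh sizes that suffice to preserve the contraction rate of the field. Fixed-domain inference on the variance of a Gaussian field observed with Gaussian noise is treated by Chen, Simpson and Ying (2000), Tang, Zhang and Banerjee (2021), Li, Sun and Zhu (2022) and Castruccio (2026). To our knowledge, no necessary and sufficient condition on the grid has been given for the posterior of an LGCP.

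In this paper such a condition is found for a periodic Matérn field with smoothness $\nu\in[1/2,1]$ and known range, as the intensity grows. Theorem 1 gives the asymptotic error in the posterior of the mean and variance for every sequence of square grids. For the exponential covariance and about $n$ points, the data resolve about $n^{2/3}$ features of the field. Nevertheless, the midpoint scheme needs many more than $n$ cells, because it biases the variance downwards. Theorem 2 shows that cell averages lower the exponent from $1$ to $2/3$, which is optimal among all methods that use only the cell counts.

The bias is an analogue of the grouping correction of Sheppard (1898), and block-averaged covariances are classical in geostatistics (Cressie, 1993). The difficulty lies in the Poisson likelihood, since a direct bound on the error of its Gaussian approximation exceeds the bias to be computed. We avoid evaluating this error by coupling the data with a sample from the discretized model, for which the error is almost the same.

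## 2 Exact and discretized posteriors

Let $S=\mathbb R^2/\mathbb Z^2$ and let $\delta$ be a zero mean Gaussian field on $S$ with covariance $\sum_{k\in\mathbb Z^2}f(k)e^{2\pi ik\cdot(s-s')}$, where
$$f(k)=c_1(c_2+|k|^2)^{-\beta},\qquad \beta=\nu+1,\qquad 1/2\le\nu\le1 .$$
The constants $c_1,c_2>0$ and $\nu$ are known. This is the Matérn covariance wrapped on the torus; $\nu=1/2$ is the exponential model and $\nu=1$ the Whittle model. The field is almost surely Hölder continuous of every order below $\nu$, and $\|\delta\|_\infty$ has all exponential moments.

Let $X$ be a Cox process with intensity
$$Z=n\exp(Y),\qquad Y=\mu+\sigma\delta .$$
Put $\tau=\log\sigma^2$. The prior for $\theta=(\mu,\tau)$ has a continuous positive density $\pi_0$ on a compact rectangle, and the data are generated from an interior point $\theta_0$. The exact posterior $\Pi$ of $\theta$ uses the likelihood
$$L(\theta)=\mathbb E_\theta\Big[\exp\Big(1-\int_SZ\Big)\prod_{s\in X}Z(s)\Big],$$
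where $X$ is held fixed in the expectation.

Let $D$ be the partition of $S$ into $M=m^2$ squares of side $h=1/m$ with centres in $h\mathbb Z^2$, where $m$ depends on $n$. In the *midpoint scheme* the step function $Y^D$ equals on each cell the value of $Y$ at the centre. In the *average scheme* it equals the cell average $\bar Y$. Replacing $Y$ by $Y^D$ in $L$ gives the approximate posterior $\Pi^D$. We write $\|\Pi^D-\Pi\|_{TV}=\sup_E|\Pi^D(E)-\Pi(E)|$.

The results are expressed through the true intensity $Z$ by
$$J_n=\frac{I_1}2\int_S(c_1\sigma_0^2Z)^{1/\beta},\qquad B_n=\frac{\pi^2I_2}{6M}\int_S(c_1\sigma_0^2Z)^{2/\beta},\qquad \Delta_n=\frac{B_n}{\sqrt{J_n}},\tag{1}$$
where
$$I_j=\int_{\mathbb R^2}\frac{|k|^{2j-2}\,\mathrm dk}{(1+|k|^{2\beta})^2}=\frac\pi\beta\,\Gamma(j/\beta)\,\Gamma(2-j/\beta).$$
It will turn out that $J_n$ is the information about $\tau$ and that $-B_n$ is the bias of the midpoint score. Note that $\Delta_n$ equals $n^{3/(2\beta)}/M$ times a positive random variable that does not depend on $n$.

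## 3 The score of a discretized LGCP

By rescaling $n$ we may take $\mu_0=0$. Put
$$\ell=n^{-1/(2\beta)},\qquad p=\ell^{-2},\qquad \varepsilon=\ell^\nu,\qquad t=h/\ell .$$
Then $n\varepsilon^2=p$ and $\varepsilon\le\ell^{1/2}$. Also $J_n=pJ$ and $B_n=pt^2B$, where $J,B>0$ are functions of $\delta$ alone.

In this section $t$ is bounded, $m\le m_*=\lceil n^3\rceil$, and either scheme is used. The data are generated with $\tau_n=\tau_0+z\ell$ for a fixed $z\in\mathbb R$, so that $Y=e^{\tau_n/2}\delta$. We write $a_n\prec b_n$ if $a_n=O_P(n^\eta b_n)$ for every $\eta>0$. The letter $\gamma$ denotes an arbitrary number in $(0,1/2)$. Hence $\ell^\gamma$ and $h^\gamma$ may be replaced by $\ell^{1/2}$ and $h^{1/2}$ in bounds stated with $\prec$. Constants are uniform over the prior range of $\tau$.

Step functions carry the $L^2(S)$ inner product and norm $\|\cdot\|$. The norm $\|g\|_\gamma$ is $\|g\|_\infty$ plus the $\gamma$-Hölder constant of $g$ on the centres. Let $d_s$ be $h^{-2}$ times the indicator of the cell of $s$. An operator $A$ has kernel $A(s,s')=(Ad_{s'})(s)$ and trace $\int A(s,s)\,\mathrm ds$. A *multiplier* is an operator that is diagonal in the discrete Fourier basis, with symbol $\hat A(k)$, $k\in\Lambda=\mathbb Z^2\cap(-m/2,m/2]^2$. Sums over $k$ run over $\Lambda$, and $\langle k\rangle=1+|k|$.

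The covariance operator of $Y^D$ is $K=e^\tau K_0$, where $K_0$ has symbol
$$\kappa(k)=\sum_{j\in\mathbb Z^2}(f\chi^2)(k+mj).\tag{2}$$
Here $\chi=1$ for the midpoint scheme and $\chi=\psi$ for the average scheme, with $\psi(k)=\prod_{i=1}^2\sin(\pi hk_i)/(\pi hk_i)$. For real $k$ with $|k|_\infty\le m/2$, the terms $j\ne0$ contribute $O(h^{2\beta})$, and termwise differentiation gives
$$\kappa(k)\asymp\langle k\rangle^{-2\beta},\qquad |\partial^i\kappa(k)|\le C\kappa(k)\langle k\rangle^{-|i|}\quad(|i|\le2).\tag{3}$$

For a step function $y$ put
$$w=e^y,\qquad G=(K^{-1}+nw)^{-1},\qquad T=Gnw=1-GK^{-1},$$
where functions act by multiplication. The operator $T$ is self-adjoint with spectrum in $(0,1)$, both in $L^2(w)$ and for $\langle g,g'\rangle_K=\langle g,K^{-1}g'\rangle$. When $w$ is a constant $a$ we write $T_a$; its symbol is
$$\omega_a=\frac{nae^\tau\kappa}{1+nae^\tau\kappa}.$$
Let $H$ be the multiplier with symbol $(n\kappa/(1+n\kappa))^{1/2}\asymp(1+\ell|k|)^{-\beta}$.

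**Lemma 1.** *(a) With $C=\exp(C_0(1+\|y\|_\infty))$, the operators $T$ and $V=e^\tau(1-T)+Tw^{-1}$ have $L^2$ norm at most $C$, and*
$$nG=VH^2=H^2V^*,\quad 1-T=e^{-\tau}V(1-H^2),\quad nG\le CH^2,\quad \|Tg\|_K^2\le Cn\|H(wg)\|^2 .$$
*In particular $G(s,s)\le C\varepsilon^2$ and $\operatorname{tr}T\le Cp$.*

*(b) If $\|y\|_\gamma$ is bounded and $n$ is large, then $H$, $T$ and $V$ are uniformly bounded in the supremum norm, and $\|H(wg)-wHg\|\le C\ell^\gamma\|g\|$.*

*(c) If in addition $A$ is a multiplier with $|\hat A(k)|\le C(h\langle k\rangle)^i$, $0\le i\le3/2$, then for $j=1,2$,*
$$\Big|(AT^j)(s,s)-\sum_k\hat A(k)\,\omega_{w(s)}(k)^j\Big|\le Cp\,t^i\ell^\gamma .$$

*Proof.* (a) The identities follow from $V=G(K_0^{-1}+n)$. The inequalities follow from $G\le(K^{-1}+n\min w)^{-1}$, $GK^{-1}G\le G$ and $\operatorname{tr}H^2\le Cp$.

(b) Let $a$ range over a compact subset of $(0,\infty)$, and let $\phi$ be the convolution kernel with symbol $\omega_a^j$, $j\in\{1/2,1,2\}$. By (3), the second derivatives of this symbol are bounded by
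$$C\omega_a^j(1-\omega_a)\langle k\rangle^{-2}\le C\ell^2(1+\ell|k|)^{-\beta}.$$
A second difference in $k_i$ multiplies $\phi(s)$ by $-4\sin^2(\pi s_i)$. Parseval's identity therefore gives $\|(1+|s|/\ell)^2\phi\|\le C/\ell$, where $|s|$ is the distance from the centre $s$ to the origin. With the Cauchy–Schwarz inequality this yields
$$\int|\phi|\le C,\qquad\int|s|^\gamma|\phi|\le C\ell^\gamma,\qquad\big\||s|^\gamma\phi\big\|\le C\ell^{\gamma-1}.\tag{4}$$
The claims on $H$ follow from Young's inequality. Next evaluate the identity
$$Tg=T_a[g+(w/a-1)(1-T)g]$$
at $s$, with $a=w(s)$. By (4), $\|Tg\|_\infty\le C\|g\|_\infty+C\ell^\gamma\|Tg\|_\infty$. This bounds $T$, and hence $V$.

(c) We have $T-T_a=T(1-a/w)(1-T_a)$ and $T^2-T_a^2=T(T-T_a)+(T-T_a)T_a$. Take $a=w(s)$, so that $(1-a/w)d_s=0$. Then (4) shows that $(T^j-T_a^j)d_s=Tg$ for some $g$ with $\|g\|\le C\ell^{\gamma-1}$. Since $T=H^2V^*w$,
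$$\|ATg\|_\infty\le C\|g\|\Big(\sum_k|\hat A|^2\hat H^4\Big)^{1/2}\le C\ell^{\gamma-1}t^ip^{1/2}.\qquad\square$$

For a step function $x$ define
$$F(\tau,x)=\log\mathbb E\exp\Big(\langle x,g\rangle-n\int e^g\Big),\quad g\sim \mathcal N(0,K),\qquad U=\partial_\tau F .$$
If $h^2x$ gives the cell counts, then $F$ is the discretized log likelihood at $\mu=0$, up to a constant. Write $\mathbb E_x$ for expectation under the corresponding posterior of $g$ given $\tau$. For a given $y$, define $b$ and $R$ by
$$b=Ty+G(x-nw),\qquad U(\tau,x)=\tfrac12\big(\|b\|_K^2-\operatorname{tr}T\big)+R(\tau,x).\tag{5}$$

**Lemma 2.** *Let $\|y\|_\gamma$ be bounded, let $\varepsilon\le\varepsilon_1\to0$, and suppose that*
$$\|(1-H^2)y\|_\infty+n^{-1}\|H^2(x-nw)\|_\infty\le\varepsilon_1.\tag{6}$$
*Then for large $n$, all $\tau$ and $s$, and every $j\ge1$,*
$$\mathbb E_x|g(s)-y(s)|^j\le C_j\varepsilon_1^j,\qquad\mathbb E_xe^{j\|g\|_\infty}\le C_j .\tag{7}$$
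*Moreover $|R|+|\partial_\tau R|\le Cn\varepsilon_1^3$, and the derivative of $R$ in $x$ in a direction $x'$ is at most $Cn\varepsilon_1^2\|Gx'\|$ in absolute value.*

*Proof.* By Lemma 1, $\|(1-T)y\|_\infty$ and $\|b-y\|_\infty$ are at most $C\varepsilon_1$. Put
$$u=g-y,\qquad q(u)=e^u-1-u-u^2/2,\qquad W=n\int wq(u).$$
The posterior has density proportional to $e^{-W}$ with respect to $\mathcal N(b,G)$. The first term of $U$ in (5) is the score obtained when $W$ is dropped. Therefore
$$R=\partial_\tau\log\mathbb E_{\mathcal N(b,G)}e^{-W}.$$

For $\lambda\in[0,1]$ consider the law with density proportional to $e^{-\lambda W}$ with respect to $\mathcal N(b,G)$. Let $a_\lambda=\|\mathbb E_\lambda u\|_\infty$, and suppose that $a_\lambda\le1$. This law has a log-concave density with respect to $\mathcal N(0,K)$. For such a law, a convex function of $g-\mathbb E_\lambda g$ has expectation at most that of the same function of an $\mathcal N(0,K)$ vector (Hargé, 2004). Hence $\mathbb E_\lambda e^{j\|u\|_\infty}\le C_j$.

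The Hessian of the negative log Lebesgue density is at least $e^{-\|u\|_\infty}G^{-1}$. The variance inequality of Brascamp and Lieb (1976) thus gives
$$\operatorname{Var}_\lambda\phi\le\mathbb E_\lambda\big[e^{\|u\|_\infty}\langle\nabla\phi,G\nabla\phi\rangle\big].\tag{8}$$
Apply this to the powers of $\phi=g(s)-\mathbb E_\lambda g(s)$. By Hölder's inequality,
$$\mathbb E_\lambda\phi^{2j}\le(\mathbb E_\lambda\phi^j)^2+C_j\varepsilon^2(\mathbb E_\lambda\phi^{2j})^{1-1/j}.$$
Induction over $j=1,2,4,\dots$ shows that $\mathbb E_\lambda|\phi|^j\le C_j\varepsilon^j$.

Integration by parts gives $\mathbb E_\lambda g=b-\lambda T\,\mathbb E_\lambda q'(u)$, and $|q'(u)|\le u^2e^{|u|}$. Consequently $a_\lambda\le C\varepsilon_1+C(a_\lambda+\varepsilon)^2$ whenever $a_\lambda\le1$. Since $a_0\le C\varepsilon_1$ and $a_\lambda$ is continuous, $a_1\le2C\varepsilon_1$ for large $n$. This proves (7).

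We have $\partial_\tau b=(1-T)b$, $\partial_\tau G=(1-T)G$ and $\partial_\tau T=(1-T)T$. It follows that the flow
$$\partial_\tau g=v:=\tfrac12(1-T)(g+b)$$
carries the laws $\mathcal N(b,G)$ for different $\tau$ into one another. Along the flow,
$$\dot v=-Tv+\tfrac12(1-T)\big(v+(1-T)b\big).$$
By Lemma 1(b), (7) and Minkowski's inequality, $v(s)$ and $\dot v(s)$ have $j$th absolute moments at most $C_j\varepsilon_1^j$. With $\dot W=n\int wq'(u)v$ we get
$$R=-\mathbb E_x\dot W,\qquad\partial_\tau R=\operatorname{Var}_x\dot W-n\,\mathbb E_x\int w\big(q''(u)v^2+q'(u)\dot v\big).$$
Here $|q''(u)|\le|u|e^{|u|}$, and (8) together with $G\le C/n$ gives $\operatorname{Var}_x\dot W\le Cn\varepsilon_1^4$. The bounds on $R$ and $\partial_\tau R$ follow.

Finally, moving $x$ in the direction $x'$ translates $\mathcal N(b,G)$ in the direction $a=Gx'$. The derivative of $R$ is therefore
$$\operatorname{Cov}_x\Big(\dot W,\;n\int wq'(u)a\Big)-n\,\mathbb E_x\int w\big(q''(u)va+q'(u)(1-T)a\big).$$
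By (8) the covariance is $O(n\varepsilon_1^3\|a\|)$. The last term is $O(n\varepsilon_1^2\|a\|)$. $\square$

*Poisson noise with intensity $\iota$* will mean $\zeta=x-\iota$, where the values of $h^2x$ are independent Poisson variables with means $h^2\iota$.

**Lemma 3.** *(a) Let $\|y\|_\infty$ be bounded and let $\zeta$ be Poisson noise with intensity $\iota\le an$, where $a\le C$. Then*
$$\operatorname{Var}\langle g,G\zeta\rangle_K\le Ca\|g\|_K^2,\qquad\mathbb E\|G\zeta\|_K^2=\int(T-T^2)(s,s)\frac{\iota(s)}{nw(s)}\,\mathrm ds,\qquad\operatorname{Var}\|G\zeta\|_K^2\le Cap .$$

*(b) Let $y$ be $Y^D$ or $\bar Y$, and write its covariance as $AK$. Let $\rho$ be a step function that depends smoothly on $y$ and may also depend on variables independent of $y$. Let $\rho'$ be its derivative in $y$. Then*
$$\langle Ty,T\rho\rangle_K=\operatorname{tr}(AT^2\rho')+\int(AT)(s,s)\,[(T-T^2)\rho](s)\,\mathrm ds+\int(AT^2)(s,s)\,[(1-T)\rho](s)\,\mathrm ds+\mathcal E,$$
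*where, for an orthonormal basis $(g_i)$ of $\langle\cdot,\cdot\rangle_{AK}$,*
$$\mathbb E\mathcal E^2\le\mathbb E\Big[e^{C(1+\|y\|_\infty)}\Big(\|T\rho\|_K^2+n\|(1-T)\rho\|^2+\sum_i\|T\rho'g_i\|_K^2\Big)\Big].$$

*Proof.* (a) The first variance is $\int\iota\,((1-T)g)^2\le Ca\langle g,T(1-T)g\rangle_K$. Put $\Gamma=GK^{-1}G=(T-T^2)(nw)^{-1}$. The quadratic form $\langle\zeta,\Gamma\zeta\rangle$ has mean $\int\Gamma(s,s)\iota(s)\,\mathrm ds$ and variance
$$2\iint\Gamma(s,s')^2\iota(s)\iota(s')\,\mathrm ds\,\mathrm ds'+\int\Gamma(s,s)^2\iota(s)\,\mathrm ds .$$
Now use $0\le n\Gamma\le CH^2$.

(b) The left side equals $\langle y,\Psi\rangle_{AK}$ with $\Psi=AT^2\rho$. The Gaussian divergence inequality (Nualart, 2006, Section 1.3) states that
$$\mathbb E\big(\langle y,\Psi\rangle_{AK}-\operatorname{tr}\Psi'\big)^2\le\mathbb E\|\Psi\|_{AK}^2+\mathbb E\sum_i\|\Psi'g_i\|_{AK}^2 .$$
The derivative of $T$ in the direction $g$ is $Tg(1-T)$, with $g$ acting by multiplication. So
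$$\Psi'g=AT\big[g\,(T-T^2)\rho\big]+AT^2\big[g\,(1-T)\rho\big]+AT^2\rho'g ,$$
and $\operatorname{tr}\Psi'$ consists of the three stated terms. By (3) the norms $\|\cdot\|_{AK}$ and $\|\cdot\|_K$ are equivalent. The bound on $\mathcal E$ now follows from Lemma 1(a) and $\sum_ig_i(s)^2=\operatorname{Var}y(s)\le C$. $\square$

Let $h^2N$ be the cell counts of $X$. Let $h^2N'$ be the cell counts of a Cox process with intensity $n\exp(Y^D)$, driven by the same $Y$. Thus $N'$ follows the discretized model exactly.

Condition (6) holds with probability tending to one when
$$y\in\{Y^D,\bar Y\},\qquad x\in\{N,N'\},\qquad\varepsilon_1=n^\eta\varepsilon,$$
for any small $\eta>0$. Indeed, $(1-H^2)y(s)$ is Gaussian with variance $O(\varepsilon^2)$. Given $Y$, we have $x-nw=nw\rho+\zeta$, where $\|\rho\|_\infty\prec h^\nu\le C\varepsilon$ and $\zeta$ is Poisson noise. The Poisson integral $n^{-1}H^2\zeta(s)$ has variance and jumps of order $\varepsilon^2$. Gaussian and Bernstein tail bounds, with a union bound over the cells, complete the verification.

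**Lemma 4.** *Let $(y,x)$ be $(\bar Y,N)$ or $(Y^D,N')$, and let $e^{\tau_n}\kappa'$ be the symbol of the covariance of $y$. Then $\sup_\tau|\partial_\tau U(\tau,x)|=O_P(p)$, and for each $\tau$,*
$$U(\tau,x)=\frac12\int\sum_k\Big(e^{\tau_n-\tau}\frac{\kappa'(k)}{\kappa(k)}-1\Big)\omega_{w(s)}(k)^2\,\mathrm ds+o_P(p).\tag{9}$$
*If $t\to0$, then in probability, in the $C^1$ norm with respect to $\tau$,*
$$p^{-1}U(\tau,x)\to(e^{\tau_0-\tau}-1)\,e^{(\tau-\tau_0)/\beta}J .\tag{10}$$

*Proof.* By Lemma 2, $R$ and $\partial_\tau R$ are $o_P(p)$ uniformly in $\tau$. The function $Ty$ minimizes $\|g\|_K^2+n\int w(y-g)^2$. Comparison with $g=H^2y$ gives
$$\|Ty\|_K^2+n\|(1-T)y\|^2\le e^{C(1+\|y\|_\infty)}\|Hy\|_{K_0}^2 ,$$
and $\mathbb E\|Hy\|_{K_0}^4\le Cp^2$. Lemma 3(b) with $\rho=y$, together with Lemma 1(c), yields
$$\|Ty\|_K^2=\operatorname{tr}(AT^2)+O_P(p\varepsilon+p^{1/2}).$$
Next, $b=Ty+T\rho+G\zeta$, where $\rho=0$ for $N'$ and $\|\rho\|_\infty\prec h^{2\nu}$ for $N$. Thus $\|T\rho\|_K^2=o_P(p)$, and Lemma 3(a) gives
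$$\|b\|_K^2=\operatorname{tr}(AT^2)+\operatorname{tr}(T-T^2)+o_P(p).$$
Now (9) follows from (5) and Lemma 1(c).

The first two $\tau$-derivatives of $\|b\|_K^2-\operatorname{tr}T$ are bounded by $C(\|b\|_K^2+\operatorname{tr}T)$. Since $\big|\partial_\tau\|b\|_K^2\big|\le\|b\|_K^2$, this is $O_P(p)$ uniformly in $\tau$.

If $t\to0$, then $\kappa/f$ and $\kappa'/f$ tend to one uniformly where $\ell|k|$ is bounded. Convergence of Riemann sums gives (10) for each $\tau$. The bound on the second derivative upgrades this to convergence in $C^1$. $\square$

The next lemma is the main step. It locates the score to within the size $p\ell=p^{1/2}$ of its fluctuations.

**Lemma 5.** *Given $Y$, the counts $N$ and $N'$ can be coupled so that the following holds. For the midpoint scheme with $t\to0$,*
$$U(\tau_n,N)-U(\tau_n,N')=-pt^2B+o_P\big(p(\ell+t^2)\big).$$
*For the average scheme with $t\le n^{-\eta_0}$ for some $\eta_0>0$, the difference is $o_P(p\ell)$.*

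*Proof.* Take $y=Y^D$ and $\tau=\tau_n$. Call a term *negligible* if it is of the order of the stated remainder. Terms in square brackets below are present only for the midpoint scheme. Since $\ell^it^j\le\ell^{i+j/2-1}(\ell+t^2)$ for $0\le j\le2$, every term that is
$$\prec p\ell t^{1/4}+\big[p\ell^{1/2}t^{3/2}+p\ell^{3/4}t^{7/12}\big]\tag{11}$$
is negligible.

*Step 1: the error in the intensity.* For $e$ in the cell centred at the origin, let $r_e$ be the step function with value $Y(s+e)-y(s)$ at each centre $s$. Write $\operatorname{av}$ for the average over $e$, and put
$$\rho=\operatorname{av}\exp(r_e)-1,\qquad r=\operatorname{av}r_e .$$
Then $\mathbb E[N\mid Y]=nw(1+\rho)$, and $r=0$ for the average scheme. Hölder continuity gives
$$\sup_e\|r_e\|_\infty+\|\rho\|_\infty\prec h^\nu,\qquad\|\rho-r\|_\infty\prec h^{2\nu}.$$
The $k$th Fourier coefficient of $r_e$ has variance
$$e^{\tau_n}\sum_jf(k+mj)\big|\exp(2\pi i(k+mj)\cdot e)-\chi(k+mj)\big|^2\le Ch^2\langle k\rangle^{-2\nu}.\tag{12}$$
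That of $r$ has variance at most
$$Cf(k)(h|k|)^4+Ch^{2\beta}\le Ch^{2\beta}.\tag{13}$$
Hence $\mathbb E\|Hr\|^2\le Cph^{2\beta}=C\varepsilon^2t^{2\beta}$. By Lemma 1(b),
$$\|H(w\rho)\|\le C\|Hr\|+C\ell^\gamma\|r\|+C\|\rho-r\| ,$$
where the last two terms are $\prec\ell^{1/2}h^\nu$. Lemma 1(a) then gives
$$\|T\rho\|\prec\ell t^{1/2}+[\ell^{1/2}t^{3/2}].\tag{14}$$
It also bounds $\|T\rho\|_K^2$ by $[O_P(pt^3)]$ plus a term $\prec p\ell t$. So $\|T\rho\|_K^2$ is negligible.

For $\gamma'<\gamma$, the embedding of Hölder spaces in Sobolev spaces reads $\sum_k\langle k\rangle^{2\gamma'}|\hat g(k)|^2\le C\|g\|_\gamma^2$. It holds uniformly in $m$, by Parseval's identity applied to lattice shifts of dyadic lengths. With (12) and the Cauchy–Schwarz inequality, it implies
$$\operatorname{av}\sup_{\|g\|_\gamma\le1}|\langle r_e,g\rangle|=O_P(h^{1/2+\gamma'}).\tag{15}$$
By Lemma 1(c), $T^j(s,s)$ is within $O_P(p\ell^\gamma)$ of a function whose $\|\cdot\|_\gamma$ norm is $O_P(p)$. Therefore
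$$\int T^j(s,s)\rho(s)\,\mathrm ds\prec p\ell t^{1/2},\qquad j=1,2.\tag{16}$$

*Step 2: the coupling and the remainder $R$.* Given $Y$, let the two patterns share a Poisson process with intensity $nw\min(1,1+\rho)$. Add to them Poisson processes with intensities $nw\rho_+$ and $nw\rho_-$, respectively, independent of the shared part. Call the three noises $\zeta_0,\zeta_1,\zeta_2$.

The added processes are coupled as follows. Group the cells into rectangular blocks $\Omega$ with sides of order $\ell t^{1/3}\ge h$. In each block, scale down the intensity with the larger total mass until the two masses agree. Generate these two parts with a common Poisson number of points, and pair the points. What remains has mass $n|\int_\Omega w\rho|$ and is generated independently.

From $nG=VH^2$ we obtain
$$\|Gd_s\|^2\le C\varepsilon^2/n,\qquad\|G(d_s-d_{s'})\|^2\le C(\varepsilon^2/n)\,|s-s'|^2/\ell^2 .$$
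Hence
$$\mathbb E\big[\|G(\zeta_1-\zeta_2)\|^2\mid Y\big]\le C\varepsilon^2\Big(t^{2/3}\|\rho\|_\infty+\sum_\Omega\Big|\int_\Omega w\rho\Big|\Big).$$
By (13), $\mathbb E(\int_\Omega r)^2\le Ch^{2\beta}|\Omega|$, so $\sum_\Omega|\int_\Omega r|=O_P(h^\nu t^{2/3})$. Freezing $w$ on each block shows that the expression in parentheses is $\prec h^{1/2}\ell^{1/2}+[h^{1/2}t^{2/3}]$. Thus
$$\|G(\zeta_1-\zeta_2)\|\prec\ell t^{1/4}+[\ell^{3/4}t^{7/12}].\tag{17}$$
Condition (6) is convex in $x$, so Lemma 2 applies on the segment from $N'$ to $N$. It gives
$$R(\tau_n,N)-R(\tau_n,N')\prec p\,\|T\rho+G(\zeta_1-\zeta_2)\| ,$$
which is negligible by (11), (14) and (17).

*Step 3: the Poisson terms.* The difference between the values of $\|b\|_K^2$ at $N$ and $N'$ is
$$\begin{aligned}2\langle Ty,T\rho\rangle_K&+\|T\rho\|_K^2+2\langle T\rho,G(\zeta_0+\zeta_1)\rangle_K\\&+2\langle Ty+G\zeta_0,G(\zeta_1-\zeta_2)\rangle_K+\big(\|G\zeta_1\|_K^2-\|G\zeta_2\|_K^2\big).\end{aligned}$$
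The second term was treated in Step 1. Apply Lemma 3(a) conditionally on $Y$. The third term is centred, with variance $\prec nh^{2\nu}\le pt$. The fourth is centred, with variance $\prec ph^{1/2}$. The fifth has variance $\prec ph^{1/2}$ and mean $\int(T-T^2)(s,s)\rho(s)\,\mathrm ds$, which is bounded by (16). All of these terms are negligible.

*Step 4: the Gaussian term.* It remains to evaluate $\langle Ty,T\rho\rangle_K$. By stationarity, $\mathbb E[r_e\mid y]=A_ey$ for a multiplier $A_e$, and the residuals $r_e-A_ey$ are jointly independent of $y$. By (3) and (12), $|\hat A_e(k)|\le Ch\langle k\rangle$. With the residuals held fixed,
$$\rho'g=\operatorname{av}\exp(r_e)A_eg .$$
Apply Lemma 3(b) with $A=1$. Since
$$\sum_i\|A_eg_i\|^2\le\operatorname{Var}r_e(s)\le Ch^{2\nu}\log n,$$
we get $\mathcal E\prec(nh^{2\nu})^{1/2}\le p\ell t^{1/2}$. The two integrals in Lemma 3(b) are negligible by (14) and (16). With $\bar A=\operatorname{av}A_e$, the trace equals
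$$\operatorname{tr}(\bar AT^2)+\operatorname{av}\int(\exp(r_e(s))-1)\,(A_eT^2)(s,s)\,\mathrm ds .$$
By Lemma 1(c), $(A_eT^2)(s,s)$ is within $O_P(pt\ell^\gamma)$ of a function whose $\|\cdot\|_\gamma$ norm is $O_P(pt)$, uniformly in $e$. By (15), the second term is then $\prec pt(h+\ell^{1/2}h^{1/2})$, which is negligible.

For the average scheme $\bar A=0$, and the proof is complete. For the midpoint scheme, $\bar A$ has symbol
$$\kappa(k)^{-1}\sum_j\big(f(\psi-1)\big)(k+mj)=-\pi^2h^2|k|^2/6+O\big((h\langle k\rangle)^3\big).$$
Lemma 1(c) with $i=3/2$, followed by dominated convergence of the Riemann sums, gives
$$\operatorname{tr}(\bar AT^2)=-pt^2(B+o_P(1))+O_P(pt^{3/2}\ell^\gamma).$$
The last term is negligible by (11). $\square$

## 4 Distance between the discretized and the exact posterior

Let $\Xi$ be the random distribution for $\mu$ with density proportional to
$$\pi_0(\mu,\tau_0)\exp\Big(-\frac{(\mu-\int_SY)^2}{2\sigma_0^2f(0)}\Big).$$
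The contiguity arguments below are adapted from the theory of locally asymptotically mixed normal experiments and from the proof of the convolution theorem; see Jeganathan (1982) and van der Vaart (1998, Chapters 6 and 8).

**Lemma 6.** *Let $t\to0$ and $m\le m_*$, and let $\hat\tau^D$ maximize $F(\cdot,N)$ over the prior range.*

*(a) Under each $\tau_n$, $\hat\tau^D-\tau_0=(1+o_P(1))\,U(\tau_0,N)/(pJ)$. Under $\theta_0$,*
$$\|\Pi^D-\Xi\otimes\mathcal N(\hat\tau^D,1/J_n)\|_{TV}=o_P(1).$$

*(b) Under each $\tau_n$, the triple $(\ell U(\tau_n,N'),J,B)$ converges in law to $(\xi,J,B)$, where $\xi$ given $(J,B)$ is $\mathcal N(0,J)$.*

*Proof.* (a) By (10), $\hat\tau^D$ is consistent, and the expansion follows from the mean value theorem. The ratio of the discretized likelihoods at $(\mu,\tau)$ and $(0,\tau)$ is
$$\mathbb E_N\exp\Big(\frac{\mu\int g-\mu^2/2}{e^\tau\kappa(0)}\Big).\tag{18}$$
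By (7), this converges in probability, uniformly in $\theta$, to $\exp((\mu\int Y-\mu^2/2)/(e^\tau f(0)))$. By (10), $\partial_\tau^2F/p$ is uniformly close to $-J$ near $\tau_0$. Outside any neighbourhood of $\tau_0$, the function $F$ lies below its maximum by a multiple of $p$. Laplace's method now gives the claim.

(b) By (7), the posterior mean of $g$ at $\tau_0$ converges uniformly to $\sigma_0\delta$ in probability. Hence there are statistics $(\hat J,\hat B)$, computed from $N$ or from $N'$, that converge to $(J,B)$ under every $\tau_n$.

Put $\xi_n=\ell U(\tau_n,N')$. By (10), the log likelihood ratio of $N'$ for $\tau_n+a\ell$ against $\tau_n$ is
$$a\xi_n-a^2\hat J/2+o_P(1)$$
under both parameters. A likelihood ratio has mean at most one, so the choices $a=\pm1$ show that $\xi_n$ is tight. The same argument applies under $\tau_n+a\ell$. The log likelihood ratio is thus tight under both laws, and they are mutually contiguous.

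Let $(\xi,J,B)$ be a subsequential limit. The limit law of $(\hat J,\hat B)$ does not depend on $a$. Le Cam's third lemma therefore gives
$$\mathbb E[e^{a\xi-a^2J/2}\mid J,B]=1$$
for all $a$, which identifies the conditional law of $\xi$. $\square$

**Theorem 1.** *In the setting of Section 2, use the midpoint scheme with any sequence $m=m_n$. Then, with $\Delta_n$ as in (1) and $\Phi$ the standard normal distribution function,*
$$\|\Pi^D-\Pi\|_{TV}=2\Phi(\Delta_n/2)-1+o_P(1).\tag{19}$$
*In particular, the distance tends to $0$ in probability if and only if $M/n^{3/(2\nu+2)}\to\infty$, and to $1$ if and only if $M/n^{3/(2\nu+2)}\to0$.*

*If $M/n^{1/(\nu+1)}\to\infty$, there are statistics $\hat\tau$ and $\hat\tau^D$ such that $\Pi$ and $\Pi^D$ are within total variation $o_P(1)$ of $\Xi\otimes\mathcal N(\hat\tau,1/J_n)$ and $\Xi\otimes\mathcal N(\hat\tau^D,1/J_n)$, respectively. They satisfy*
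$$\sqrt{J_n}(\hat\tau-\tau_0)\xrightarrow{d}\mathcal N(0,1),\qquad\hat\tau^D-\hat\tau=-(1+o_P(1))\frac{B_n}{J_n}+o_P(J_n^{-1/2}).\tag{20}$$

*Proof.* *The exact posterior.* Let $P_\theta$ be the law of $X$, and let $Q_\theta^D$ be the law of a Cox process with intensity $n\exp(Y^D)$. For either scheme and $m\ge m_*$, uniformly in $\theta$,
$$\|P_\theta-Q^D_\theta\|_{TV}\le n\,\mathbb E\int|e^Y-e^{Y^D}|\le Cnh^{1/2}=o(\ell).\tag{21}$$
Let a star refer to the midpoint scheme with $m=m_*$. Let $L'$ be the exact likelihood, or any discretized likelihood with $m\ge m_*$. Taking expectations under $Q^*_{\theta_0}$ and using (21) gives
$$\frac{\int|L'-L^*|\,\pi_0}{L^*(\theta_0)}=o_P(\ell).$$
The Laplace expansion in Lemma 6 gives $L^*(\theta_0)/\int L^*\pi_0=O_P(1/\ell)$. So all these posteriors are within $o_P(1)$ of $\Pi^*$.

Put $\hat\tau=\hat\tau^*$. On the starred grid, $N$ and $N'$ can be coupled to agree with probability tending to one. Lemma 6 therefore proves the claims about $\Pi$ and $\hat\tau$. The case $m\ge m_*$ is also settled, with $\hat\tau^D=\hat\tau$.

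By passing to subsequences, we may now assume that $m\le m_*$ and that $t$ and $t^2/\ell$ converge in $[0,\infty]$.

*Case 1: $t^2/\ell\to\lambda<\infty$.* Put
$$\xi_n=\ell U(\tau_0,N)+\lambda\hat B,\qquad\xi_n^*=\ell U^*(\tau_0,N^*).$$
Under $\tau_n=\tau_0+z\ell$, Lemma 5 and (10) give $\xi_n=\ell U(\tau_n,N')+zJ+o_P(1)$. By Lemma 6(b), the limit of $\xi_n$ under $\tau_n$ is $\mathcal N(zJ,J)$ given $(J,B)$.

By (21) we may regard $X$ as drawn from $Q^*$, whose log likelihood ratio for $\tau_n$ against $\tau_0$ is $z\xi_n^*-z^2\hat J/2+o_P(1)$. Let $(\xi,\xi^*,J,B)$ be a subsequential limit under $\tau_0$. Le Cam's third lemma gives
$$\mathbb E[e^{ia\xi+z\xi^*}\mid J,B]=e^{J(z+ia)^2/2},\qquad a,z\in\mathbb R .$$
Both sides are entire in $z$, because $\xi^*$ is conditionally Gaussian. Taking $z=-ia$ shows that $\xi=\xi^*$. By Lemma 6(a),
$$\hat\tau^D-\hat\tau=-\ell\lambda B/J+o_P(\ell).$$
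This is (20). Formula (19) follows because two normal laws with equal variances, whose means differ by $\Delta$ standard deviations, are at distance $2\Phi(\Delta/2)-1$.

In the remaining cases $\Delta_n\to\infty$, and we must show that the distance tends to one.

*Case 2: $t\to0$ and $t^2/\ell\to\infty$.* Lemmas 5 and 6 give $\hat\tau^D-\tau_0=-(1+o_P(1))\,t^2B/J$, whereas $\hat\tau-\tau_0=O_P(\ell)$. This proves (20) and (19).

*Case 3: $t\to t_0\in(0,\infty)$.* Use (9) with $y=\bar Y$ and $\tau=\tau_0$. We have $\kappa-\kappa'\ge f(1-\psi^2)\ge0$. There are of order $p$ frequencies with $|k|_\infty\ge m/4$, and on these both $1-\kappa'/\kappa$ and $\omega_{w(s)}$ are bounded away from zero.

Together with the bound on $\partial_\tau U$, this shows that, with probability as close to one as desired, $U(\tau,N)\le-cp$ for $|\tau-\tau_0|\le2a$, for some $a,c>0$. The factor (18) is bounded above and below by (7). Hence $\Pi^D(|\tau-\tau_0|\le a)$ tends to zero on this event, while $\Pi$ concentrates on that interval.

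*Case 4: $t\to\infty$, that is, $M=o(p)$.* Given $\mu$ and $Y^D$, the approximate posterior density of $\tau$ is proportional to
$$\pi_0(\mu,\tau)\exp\big(-M(\tau-\tau'+e^{\tau'-\tau})/2\big)$$
for some $\tau'$. If $\tau$ is moved a distance at most $cM^{-1/2}$ in the direction of $\tau'$, this expression decreases by at most a bounded factor. So the normalized density is at most $CM^{1/2}$ near $\tau_0$, and the same holds for the marginal density.

Choose $\ell\ll a_n\ll M^{-1/2}$. The set $|\tau-\tau_0|\le a_n$ then has probability tending to zero under $\Pi^D$ and to one under $\Pi$. $\square$

**Theorem 2.** *In the setting of Section 2 the following hold.*

*(a) For the average scheme, $\|\Pi^D-\Pi\|_{TV}\to0$ in probability whenever $M\ge n^{1/(\nu+1)+\eta}$ for some $\eta>0$.*

*(b) If $M=o(n^{1/(\nu+1)})$, no sequence of distributions $\tilde\Pi$ computed from the cell counts satisfies $\|\tilde\Pi-\Pi\|_{TV}\to0$ in probability.*

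*Proof.* (a) Grids with $m\ge m_*$ were treated after (21). For $m\le m_*$, the second part of Lemma 5 lets us repeat Case 1 above with $\lambda=0$.

(b) Subdividing the cells only adds information, so we may assume that $p/\log n\le M=o(p)$. We first show that the laws of the counts under $\tau_0$ and $\tau_0+\ell$ merge in total variation.

Let $k_0=\ell^{-1}(M/p)^{1/8}$. Let $Y$ have parameter $\tau_0$, let $Y_1$ be its part with frequencies $|k|>k_0$, and put
$$Y'=Y+(e^{\ell/2}-1)Y_1 .$$
The law of $Y'$ differs from that of the field with parameter $\tau_0+\ell$ only by a factor $e^\ell$ in the variances of $O(k_0^2)$ independent coordinates. The Kullback–Leibler divergence between these two laws is $O(k_0^2\ell^2)\to0$.

Note that $\|Y_1\|_\infty=O_P(1)$, since $Y_1$ is a conditional expectation of $Y$. Given $Y$, the divergence between the Poisson counts driven by $Y'$ and by $Y$ is therefore at most
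$$O_P(1)\,n\ell^2\big(\|\bar Y_1\|^2+(h^{2\gamma}+\ell^2)\|Y_1\|^2\big),$$
where $\bar Y_1$ denotes the cell averages of $Y_1$. Since $\sum_{k\in\mathbb Z^2}\psi(k)^2=M$, we have $\mathbb E\|\bar Y_1\|^2\le Ck_0^{-2\beta}M$. Also $\mathbb E\|Y_1\|^2\le Ck_0^{-2\nu}$. The divergence is thus
$$O_P\big((k_0\ell)^{-2\beta}M/p+(k_0\ell)^{-2\nu}h^{2\gamma}\big)=o_P(1),$$
and the two laws of the counts merge.

Suppose that $\tilde\Pi$ exists, and let $\tilde\tau$ be the median of its $\tau$-marginal. Then $\tilde\tau-\hat\tau=o_P(\ell)$ under $\tau_0$, and by contiguity also under $\tau_0+\ell$. By Lemma 6 and (10), the probability that $\tilde\tau>\tau_0$ tends to $1/2$ under $\tau_0$ and to $\mathbb E\Phi(\sqrt J)>1/2$ under $\tau_0+\ell$. Since $\tilde\tau$ is a function of the counts, this is a contradiction. $\square$

**Remark 1.** Suppose that the midpoint scheme is used and $M/n^{3/(2\nu+2)}$ has a limit in $(0,\infty)$, so that $\Delta_n\to\Delta>0$. By (20) and Lemma 6(b), an equal-tailed credible interval for $\sigma$ of nominal level $2\Phi(a)-1$ has limiting coverage $\mathbb E[\Phi(a-\Delta)-\Phi(-a-\Delta)]$. This is below the nominal level.

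**Remark 2.** Theorem 1 supports the practice of comparing grids. Suppose that $M/n^{1/(\nu+1)}\to\infty$. By (20), the midpoint posteriors for $m$ and $2m$ are at distance $2\Phi(3\Delta_n/8)-1+o_P(1)$. They therefore agree asymptotically exactly when both are correct.

**Remark 3.** The average scheme has the same Poisson likelihood as the midpoint scheme, and its covariance is again circulant. Only the eigenvalues (2) change, so the same algorithms apply.

**Remark 4.** The theorems concern the posterior of $(\mu,\sigma)$. Windows with a boundary, an unknown range, and smoothness outside $[1/2,1]$ are not covered.

## 5 Example

For the wrapped exponential covariance $\sigma^2\exp(-r/\alpha)$ we have $\beta=3/2$, $c_1=1/(4\pi^2\alpha)$ and $I_1=I_2=4\pi^2/(9\sqrt3)$. Hence
$$\Delta_n=c_0\,\frac{\sigma_0^2}{\alpha M}\,\frac{\int_SZ^{4/3}}{(\int_SZ^{2/3})^{1/2}}\ \ge\ c_0\,\frac{\sigma_0^2}{\alpha}\cdot\frac{\int_SZ}{M},\qquad c_0=\frac{\sqrt2\,\pi}{36\cdot3^{1/4}}\approx0.094,$$
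by Jensen's inequality. The last factor is the mean number of points per cell. With a fixed number of points per cell, the midpoint posterior thus remains wrong however large the pattern is. With cell averages the posterior is asymptotically exact even if the number of points per cell grows like $n^{1/3-\eta}$.

The pine data in Waagepetersen (2004) have 126 points, with $\hat\sigma=1.38$ and $\hat\alpha=1/33$. Inserting these values in the lower bound gives $2.6$, $0.68$ and $0.11$ posterior standard deviations for $m=17$, $33$ and $81$. That paper reports reasonably stable results from about $m=81$ onwards. The pattern is small and its window is not periodic, so this agreement is only an illustration and does not follow from Theorem 1.
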